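# Internal habit formation and optimality: the exact discount threshold, with and without noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bambi and Gozzi showed that the AK growth model with multiplicative internal habits has a unique optimal plan when risk aversion exceeds one, although its utility is not concave. We treat any risk aversion $\sigma>0$ with $\sigma\neq1$, any habit weight $\gamma\in(0,1]$, and proportional Brownian shocks to capital and habits, which may be correlated, degenerate or absent. Consumption is not capped. For a positive discount rate $\theta$, the value is finite if and only if $\theta$ exceeds an explicit threshold. Above the threshold there is a unique optimal control, given in feedback form, and the value function is concave after a logarithmic change of variables. We also determine exactly when the optimal capital-habit ratio has a stationary distribution, apart from at most one value of $\theta$ when $\sigma<1$.

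**JEL Classification:** C61, D91, E21, O40

**Keywords:** Endogenous Growth, Habit Formation, Stochastic Control, Well-posedness, Dynamic Programming.

## 1 Introduction

In the growth model of Carroll, Overland and Weil [7, 8], utility depends on $c/h^\gamma$, where $c$ is consumption and the habit $h$ is an average of the household's past consumption. The model explains how faster growth can raise saving. Its utility is not jointly concave, as Alonso-Carrera et al. [2] pointed out, so a path satisfying the first order conditions is not automatically optimal. Hiraguchi [10] studied existence, the Euler equation and convergence for multiplicative habits in discrete time.

In continuous time, Bambi and Gozzi [5, Theorem 1] used Dynamic Programming to obtain a $C^1$ value function and a unique optimal feedback. Their model is deterministic and has risk aversion $\sigma>1$. The case $\sigma<1$ is announced without proof.

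The strongest extension known to us is by Aleandri, Bondi and Gozzi [1], who add independent, non-degenerate shocks to capital and habits. They prove that the value function is $C^2$ and that a unique optimal feedback exists. They assume $\sigma>1$, positive net productivity, an exogenous cap $c\le Rk$, and a lower bound on the discount rate. This bound can be severe: in Appendix C it requires a rate above 36%.

Related portfolio problems are solved in [3, 4]. Those papers apply a dual transformation that relies on the choice of a risky position. No such choice is available in a production economy with exogenous shocks.

This paper makes three contributions, for $\sigma\ne1$, $\gamma\in(0,1]$ and $\theta>0$.

1. We find the exact threshold $\theta_*$ above which the value is finite. The value is infinite at and below it.
2. For every $\theta>\theta_*$ we prove existence, uniqueness and regularity without a cap. Risk aversion may lie on either side of one, net productivity may have any sign, and the covariance of the shocks is arbitrary. The cap of [1] is inactive once $R$ is large. We do not study caps that bind.
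3. We give a necessary and sufficient condition for the optimal capital-habit ratio to have a stationary distribution, and prove global convergence to it. When $\sigma<1$, at most one value of $\theta$ is left out.

The key step is the concavity of the value function in logarithmic variables. For $\sigma>1$ one can expect it from Hölder's inequality applied to geometric means of plans; to our knowledge, the use of logarithms in this setting goes back to Hiraguchi. For $\sigma<1$ that inequality points the wrong way. We derive concavity from the Hamilton-Jacobi-Bellman (HJB) equation, in both cases. The reduction by homogeneity is taken from [5], and the stochastic dynamics from [1]. We also use two classical tools: lower and upper solutions [9], and the semiconvexity of upper envelopes [6]. No proof below relies on the results of [1] or [5].

Section 2 states the problem, Section 3 presents the method and the results, and Section 4 concludes. Appendix A derives the HJB equation, Appendix B contains the proofs, and Appendix C compares the parameter ranges.

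## 2 The Optimal Control Problem

Let $W$ be a two-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. Throughout the paper,
$$B\in\mathbb R,\qquad \rho,\theta,\sigma>0,\qquad \sigma\ne1,\qquad \gamma\in(0,1],\qquad \beta_1,\beta_2\in\mathbb R^2,\qquad q:=1-\sigma .$$
We omit $\gamma=0$, which is the classical model without habits. Capital and habits start from $k_0,h_0>0$ and follow
$$dk=(Bk-c)\,dt+k\,\beta_1\cdot dW,\qquad dh=\rho(c-h)\,dt+h\,\beta_2\cdot dW. \tag{1}$$
A control $c$ is admissible if it is positive, progressively measurable and pathwise locally integrable, and if almost surely $k_t>0$ for all $t$. Problem **(P)** is to maximize
$$J(k_0,h_0;c):=\mathbb E\int_0^\infty e^{-\theta t}u(c_t,h_t)\,dt,\qquad u(c,h):=\frac1q\Big(\frac c{h^\gamma}\Big)^q . \tag{2}$$
Its value is $V(k_0,h_0)$. Controls that agree $dt\otimes\mathbb P$-almost everywhere are identified. The model of [5] has $\beta_1=\beta_2=0$. In [1] the two vectors are nonzero and orthogonal.

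Set
$$b_1:=B-\tfrac12|\beta_1|^2,\qquad b_2:=-\rho-\tfrac12|\beta_2|^2,\qquad \nu:=b_1-b_2,\qquad s:=|\beta_1-\beta_2| .$$
With $K_t:=e^{b_1t+\beta_1\cdot W_t}$ and $H_t:=e^{b_2t+\beta_2\cdot W_t}$, the solution of (1) is
$$k_t=K_t\Big(k_0-\int_0^t\frac{c_r}{K_r}dr\Big),\qquad h_t=H_t\Big(h_0+\rho\int_0^t\frac{c_r}{H_r}dr\Big). \tag{3}$$
Thus $k\le k_0K$ and $h\ge h_0H$. The admissible set is nonempty and does not depend on $h_0$.

Define $\zeta(p):=(1-\gamma+p)\beta_1-p\beta_2$ and
$$\Lambda(p):=q\big[(1-\gamma)b_1+p\nu\big]+\tfrac12q^2|\zeta(p)|^2,\qquad\text{so that}\qquad \mathbb E\big[(K_t^{1-\gamma+p}H_t^{-p})^q\big]=e^{\Lambda(p)t}. \tag{4}$$
This polynomial is convex, with $\Lambda''=q^2s^2$. The threshold is
$$\theta_*:=\begin{cases}\max\{\Lambda(0),\Lambda(\gamma)\}&\text{if }\sigma>1,\\[2pt] \min_{0\le p\le\gamma}\Lambda(p)&\text{if }\sigma<1.\end{cases} \tag{5}$$

## 3 Dynamic Programming

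Put $y=\log(k/h)$. We look for the value function in the form
$$v(k,h)=\frac1q\,k^{(1-\gamma)q}e^{q\phi(y)}. \tag{6}$$
Define
$$D(p):=\theta-\Lambda(p),\qquad Q(y,p):=1-\gamma+(1+\rho e^y)p,\qquad w(y,x,p):=\Big(\frac{e^{\gamma y-x}}{Q(y,p)}\Big)^{q/\sigma},$$
the last on the set $\{Q>0\}$. As shown in Appendix A, the HJB equation becomes
$$\tfrac12qs^2\phi''=D(\phi')-\sigma\,w(y,\phi,\phi'). \tag{7}$$
When $s=0$ the left side is read as zero. We proceed in three steps.

- (I) For $s>0$ we construct a solution of (7) between two explicit barriers and show that it is concave (Appendices B.1 and B.2).
- (II) We identify it with the value function. This bounds $\phi''$ independently of the noise and allows us to reach $s=0$ (Appendices B.3 and B.4).
- (III) We show that the threshold is exact and study the optimal dynamics (Appendices B.5 and B.6).

**Theorem 1.** *Let the parameters be as in Section 2.*

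*(i) If $\theta\le\theta_*$, then $V\equiv-\infty$ when $\sigma>1$, and $V\equiv+\infty$ when $\sigma<1$.*

*(ii) If $\theta>\theta_*$, then $V$ is finite and has the form (6). The function $\phi$ has a Lipschitz derivative, solves (7) with $Q(y,\phi')>0$, and satisfies*
$$0<\phi'<\gamma,\qquad -\frac{1+|q|}{\gamma}\,\phi'(\gamma-\phi')\le\phi''\le0\quad\text{a.e.} \tag{8}$$
*If $s>0$, then $V$ is real analytic.*

*(iii) If $\theta>\theta_*$, the map*
$$G(k,h):=h^{\gamma-\gamma/\sigma}\big[V_k(k,h)-\rho V_h(k,h)\big]^{-1/\sigma}$$
*is positive and locally Lipschitz, and $\bar R:=\sup G(k,h)/k$ is finite. For every $k_0,h_0>0$, system (1) with $c=G(k,h)$ has a unique positive strong solution $(k^*,h^*)$, defined for all times. The control $c^*=G(k^*,h^*)$ is the unique optimal control for* **(P)**.

Since $c^*\le\bar Rk^*$, the next statement is immediate.

**Corollary 1.** *If $\theta>\theta_*$ and $R\ge\bar R$, adding the constraint $c\le Rk$ changes neither the value nor the optimal control.*

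We turn to the long run. Let $z^*:=k^*/h^*$ and $m_0:=\max\{\theta-\Lambda(\gamma),0\}/\sigma$. The proof below shows that $m_0$ is the limit of $G(k,h)/k$ as $k/h\to0$.

**Theorem 2.** *Let $\theta>\theta_*$ and, if $\sigma<1$, let $\theta\ne\Lambda(0)$. The Markov process $z^*$ has an invariant probability on $(0,\infty)$ if and only if*
$$\nu>0\qquad\text{and}\qquad\Lambda(0)<\theta<\Lambda(\gamma)+\sigma\nu. \tag{9}$$
*Moreover, the following hold for every initial state.*

*(i) If (9) holds and $s>0$, the invariant probability is unique, and the law of $z^*_t$ converges to it in total variation.*

*(ii) If (9) holds and $s=0$, then $z_t^*$ converges monotonically to $\bar z$ and $c_t^*/k_t^*\to\bar m$, where*
$$\bar m:=\frac{\theta-\Lambda(0)}{\sigma+q\gamma},\qquad \bar z:=\frac{\nu-\bar m}{\rho\bar m}.$$

*(iii) If $\theta>\Lambda(0)$ and $\nu<m_0$, then $t^{-1}\log z^*_t\to\nu-m_0<0$ almost surely.*

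For the original model no exceptional value remains.

**Corollary 2.** *Let $\beta_1=\beta_2=0$. The value is finite if and only if*
$$\theta>(1-\sigma)\min\{(1-\gamma)B,\ B+\gamma\rho\}.$$
*In that case the unique optimal control is deterministic. Put $g:=(B-\theta)/(\sigma+\gamma(1-\sigma))$. If $g>-\rho$, then $z^*$ converges monotonically to a positive limit, $\dot k^*/k^*\to g$ and $c^*/h^*\to1+g/\rho$. If $g\le-\rho$, then $z^*$ decreases to zero.*

The limit in the first case is the balanced growth path of [7, 8].

## 4 Concluding Remarks

In this model, finiteness of the value is the only condition needed for a unique optimal feedback, and it can be read off the polynomial $\Lambda$. Convergence to balanced growth is a stronger property. It fails for a sufficiently impatient household, which runs down its capital faster than its habits can fade. We have not treated logarithmic utility, habit weights above one, or the long run of the stochastic model at $\theta=\Lambda(0)$ when $\sigma<1$.

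## Appendix A: Derivations

**The HJB equation.** Let $\phi$ be $C^2$ if $s>0$ and $C^1$ if $s=0$. Suppose that $0\le\phi'\le\gamma$ and $Q>0$. Unless other arguments are shown, $Q$ and $w$ are evaluated along $\phi$.

For an admissible $c$, put $\alpha=c/k$ and $N_t=e^{-\theta t}v(k_t,h_t)$, with $v$ as in (6). Itô's formula gives
$$dy=\big[\nu-(1+\rho e^y)\alpha\big]dt+(\beta_1-\beta_2)\cdot dW,$$
$$dN=N\big[-D(\phi')+\tfrac12qs^2\phi''-q\alpha Q\big]dt+qN\zeta(\phi')\cdot dW .$$
When $s=0$ the process $y$ is absolutely continuous, so $C^1$ regularity suffices.

We have $e^{-\theta t}u(c,h)=N\alpha^qe^{q(\gamma y-\phi)}$ and $qN>0$. The strictly concave function $\alpha\mapsto\alpha^qe^{q(\gamma y-\phi)}/q-\alpha Q$ has maximum $\sigma w/q$, attained at
$$m(y):=\frac wQ=\Big(\frac{e^{q(\gamma y-\phi)}}{Q}\Big)^{1/\sigma}=w^{1/q}e^{\phi-\gamma y}. \tag{10}$$
Hence, if $\phi$ solves (7),
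$$N_t+\int_0^t\big(e^{-\theta r}u(c_r,h_r)+\Delta_r\big)dr=N_0+\int_0^tqN\zeta(\phi')\cdot dW, \tag{11}$$
where $\Delta\ge0$, with equality exactly when $\alpha=m(y)$. Since $v_k-\rho v_h=qvQ/k$, the feedback $k\,m(y)$ is the map $G$ of Theorem 1 with $v$ in place of $V$. Under this feedback, $dN=N(-w\,dt+q\zeta(\phi')\cdot dW)$ and
$$dy=\mu(y)\,dt+(\beta_1-\beta_2)\cdot dW,\qquad \mu(y):=\nu-(1+\rho e^y)m(y). \tag{12}$$

**A sign identity.** Write (7) as $\frac12s^2\phi''=F(y,\phi,\phi')$, where
$$F(y,x,p):=\frac{D(p)-\sigma w(y,x,p)}q .$$
Then $F_x=w$ and $F_y=w(\rho e^yp/Q-\gamma)$. Since $\rho e^yp=Q-(1-\gamma+p)$,
$$F_y+pF_x=w\,(1-\gamma+p)\Big(1-\frac1Q\Big). \tag{13}$$
If $p\ge0$ and $Q>0$, then $1-\gamma+p>0$. In that case (13) has the sign of $p-p_0(y)$, where
$$p_0(y):=\frac{\gamma}{1+\rho e^y}.$$
The function $p_0$ is strictly decreasing. This is the source of concavity for both signs of $q$.

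## Appendix B: Dynamic Programming

The letter $C$ denotes a finite constant that may change from line to line.

### B.1 First estimates and barriers

**Lemma 1.** *Let $\lambda$ be a measure, let $X\ge0$ be finite and measurable, and let $a\neq0$. Suppose that*
$$\chi(y):=\frac1a\log\int(e^{-y}+X)^{-\gamma a}d\lambda$$
*is finite at one point. Then $\chi$ is smooth on $\mathbb R$, $0<\chi'\le\gamma$, and $|\chi''|\le\frac{1+|a|}\gamma\chi'(\gamma-\chi')$.*

*Proof.* The ratio $(e^{-y}+X)/(e^{-y_0}+X)$ lies between $e^{-|y-y_0|}$ and $e^{|y-y_0|}$. This gives finiteness and justifies differentiation under the integral. Let $\pi=e^{-y}/(e^{-y}+X)\in(0,1]$, and let $\langle\cdot\rangle$ be the mean under the probability proportional to $(e^{-y}+X)^{-\gamma a}d\lambda$. Then
$$\chi'=\gamma\langle\pi\rangle,\qquad\chi''=-\gamma\langle\pi(1-\pi)\rangle+a\gamma^2\big(\langle\pi^2\rangle-\langle\pi\rangle^2\big).$$
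The numbers $\langle\pi(1-\pi)\rangle$ and $\langle\pi^2\rangle-\langle\pi\rangle^2$ are nonnegative and add up to $\langle\pi\rangle(1-\langle\pi\rangle)$. The bound follows. ∎

The first barrier comes from the total of $c/h^\gamma$ obtained by consuming all capital at once:
$$\Psi(k,h):=\int_0^k(h+\rho x)^{-\gamma}dx=k^{1-\gamma}e^{\psi(y)},\qquad\psi(y):=\log\int_0^1(e^{-y}+\rho x)^{-\gamma}dx .$$
By Lemma 1, $0<\psi'\le\gamma$ and $\psi''$ is bounded. We also have $\psi\le\gamma y$, and $\psi-\gamma y\to0$ at $-\infty$. Moreover,
$$\gamma\min\{y,0\}-C\le\psi(y)\le py+C_p\qquad\text{for }p\in[0,\gamma]\text{ with }\gamma-p<1. \tag{14}$$
The upper bound follows from $(e^{-y}+\rho x)^{-\gamma}\le e^{py}(\rho x)^{p-\gamma}$.

The identity $\Psi_k-\rho\Psi_h=h^{-\gamma}$ reads $Q(y,\psi')=e^{\gamma y-\psi}$. It yields
$$w(y,\psi,\psi')=1,\qquad\psi'\ge p_0,\qquad\psi'(-\infty)=\gamma,\qquad\psi'(+\infty)=0. \tag{15}$$
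For the last limit, note that $\psi'(y)\le1/(\rho\Psi(e^y,1))$ and that $\Psi(\infty,1)=\infty$ because $\gamma\le1$.

The next estimate gives both the transversality condition and the necessity of the threshold when $\sigma>1$.

**Lemma 2.** *Let $q<0$. There is $\kappa>0$ such that, for every admissible $c$ and every bounded stopping time $\tau$,*
$$\mathbb E\int_\tau^{\tau+1}e^{-\theta t}|u(c_t,h_t)|\,dt\ge\kappa\,\mathbb E\big[e^{-\theta\tau}\Psi(k_\tau,h_\tau)^q\big].$$

*Proof.* Let $S\ge1$ be the supremum of $\max\{K_t/K_\tau,\,H_t/H_\tau,\,H_\tau/H_t\}$ over $t\in[\tau,\tau+1]$. It is finite and independent of $\mathcal F_\tau$, and its law does not depend on $\tau$. Put $I_t=\int_\tau^tc_r\,dr$. By (3) and the positivity of capital, $I_{\tau+1}\le Sk_\tau$, and $h_t\ge S^{-2}(h_\tau+\rho I_t)$ on this interval. Since $\Psi$ is concave in $k$ and vanishes at $k=0$,
$$\int_\tau^{\tau+1}c_th_t^{-\gamma}dt\le S^{2\gamma}\Psi(Sk_\tau,h_\tau)\le S^3\Psi(k_\tau,h_\tau).$$
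Jensen's inequality gives $\int_\tau^{\tau+1}(c_th_t^{-\gamma})^qdt\ge S^{3q}\Psi(k_\tau,h_\tau)^q$. Take $\kappa=e^{-\theta}\mathbb E[S^{3q}]/|q|$. ∎

**Until the end of B.4 we assume $\theta>\theta_*$.** We choose a second function $\xi$ as follows.

- If $q>0$, pick $\bar p\in(0,\gamma)$ with $D(\bar p)>0$, and let $\xi(y)=\bar py$.
- If $q<0$, then $\min_{[0,\gamma]}D>0$. Let $\xi(y)=\gamma\int_0^ye^{-\varepsilon\max\{x,0\}^2}dx$. Then $|\xi''|\le\sqrt\varepsilon$, and we take $\varepsilon>0$ small.

In both cases $\xi\in C^2$, $0<\xi'\le\gamma$, and
$$\inf_{\mathbb R}\big[D(\xi')-\tfrac12qs^2\xi''\big]>0,\qquad\sup_{\mathbb R}w(y,\xi,\xi')<\infty. \tag{16}$$
For $q>0$, the second bound holds because $e^{(\gamma-\bar p)y}/(1+\rho e^y)$ is bounded. For $q<0$, it holds because $Q(y,\xi')$ is bounded and $\xi\le\gamma y$.

For a large constant $L$, define
$$(\phi_-,\phi_+):=\begin{cases}(\psi-L,\ \xi+L)&\text{if }q>0,\\(\xi-L,\ \psi+L)&\text{if }q<0.\end{cases}$$
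By (14), $\phi_-\le\phi_+$. Adding $L$ to a function multiplies $w$ by $e^{-qL/\sigma}$. So, by (15) and (16), $w$ is uniformly large along the barrier built from $\psi$ and uniformly small along the one built from $\xi$. For large $L$ this gives
$$\inf_{\mathbb R}\big[\tfrac12s^2\phi_-''-F(y,\phi_-,\phi_-')\big]>0>\sup_{\mathbb R}\big[\tfrac12s^2\phi_+''-F(y,\phi_+,\phi_+')\big]. \tag{17}$$
Finally, (15) shows that for all large $n$,
$$\phi_-'(n)\le\psi'(n)\le\phi_+'(n),\qquad\phi_+'(-n)\le\psi'(-n)\le\phi_-'(-n). \tag{18}$$

### B.2 A concave solution of the HJB equation

We call $\phi$ a *regular solution* if:

- it is $C^2$ when $s>0$, and $C^1$ with Lipschitz derivative when $s=0$;
- $\phi_-\le\phi\le\phi_+$, $0\le\phi'\le\gamma$ and $Q>0$;
- it solves (7) on $\mathbb R$.

**Lemma 3.** *Let $\phi$ be a regular solution.*

*(a) If $\phi'\to\ell>0$ at $+\infty$, then $q>0$, $w\to0$ at $+\infty$, and $D<0$ on $[0,\ell)$.*

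*(b) If $\phi'\to\ell<\gamma$ at $-\infty$, then $q>0$, $\ell>0$, $w\to0$ at $-\infty$, and $D<0$ on $(\ell,\gamma]$.*

*Proof.* In both cases $\phi(y)/y\to\ell$. If $q<0$, this contradicts $\phi\le\psi+L$ and (15). So $q>0$, and $\phi\le\bar py+L$ gives $\ell\le\bar p$ in (a) and $\ell\ge\bar p$ in (b).

The logarithm of $e^{\gamma y-\phi}/Q$ is $(\gamma-\ell-1)y+o(|y|)$ in (a) and $(\gamma-\ell)y+o(|y|)$ in (b). Hence $w\to0$, and (7) gives $\frac12qs^2\phi''\to D(\ell)$. Since $\phi'$ is bounded, $D(\ell)=0$. As $D$ is concave and $D(\bar p)>0$, it is negative on the side of $\ell$ opposite to $\bar p$. ∎

**Proposition 1.** *If $s>0$, there is a regular solution that is concave and real analytic.*

*Proof.* *Step 1: bounded intervals.* Fix $n$ satisfying (18), and choose $0<\delta<\min_{[-n,n]}\min\{p_0,\xi'\}$. Let $T$ be the projection onto $[\delta,\gamma]$, and let $\Pi$ be the pointwise projection onto $[\phi_-(y),\phi_+(y)]$. Note that $T\phi_\pm'=\phi_\pm'$ on $[-n,n]$. Consider
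$$\tfrac12s^2f''-f=F(y,\Pi f,Tf')-\Pi f,\qquad f'(\pm n)=\psi'(\pm n).$$
The right side is bounded and continuous, and the linear Neumann problem on the left is uniquely solvable. Schauder's fixed point theorem in $C^1[-n,n]$ therefore gives a solution $f\in C^2$.

Suppose that $f-\phi_+$ has a positive maximum. Its derivative vanishes there; at an endpoint this follows from (18). By (17), $\frac12s^2(f-\phi_+)''\ge f-\phi_+>0$ at that point, which is impossible. So $f\le\phi_+$, and symmetrically $f\ge\phi_-$.

At an interior extremum of $f'$ we have $f''=0$, so $Tf'$ has derivative zero there. Thus $f'''$ exists at that point, and with $p=Tf'$,
$$\tfrac12s^2f'''=(F_y+pF_x)(y,f,p)+w(y,f,p)\,(f'-p).$$
If $\max f'>\gamma$, the maximum is interior and $p=\gamma>p_0$. Then (13) gives $f'''>0$, a contradiction. If $\min f'<\delta$, the minimum is interior and $p=\delta<p_0$, so $f'''<0$, again a contradiction. Hence $\phi_n:=f$ solves (7) on $[-n,n]$, with $0<\phi_n'\le\gamma$.

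*Step 2: the limit.* We claim that $Q(y,\phi_n')$ is locally bounded away from zero, uniformly in $n$. For $\gamma<1$ we have $Q\ge1-\gamma$.

Let $\gamma=1$, so that $D(0)=\theta$. As $p\downarrow0$, $F$ tends to $-\infty$ if $q>0$ and to $\theta/q<0$ if $q<0$, uniformly for bounded $(y,x)$. For each $Y>0$ there is therefore $\delta_Y>0$, independent of $n>Y+1$, such that on $[-Y,Y+1]$
$$\phi_n'\le\delta_Y\quad\Longrightarrow\quad\phi_n''<-\delta_Y .$$
If $\phi_n'(y)\le\delta_Y$ for some $|y|\le Y$, then $\phi_n'$ keeps decreasing and $\phi_n'(y+1)\le0$. This is false, so the claim holds.

By (7), the $\phi_n''$ are locally uniformly bounded. The Arzelà-Ascoli theorem and (7) give a subsequence converging in $C^2_{\rm loc}$ to a regular solution $\phi$. It is analytic because $F$ is analytic on $\{Q>0\}$.

*Step 3: concavity.* Suppose that $(y_1,y_2)$ is a maximal interval on which $\phi''>0$. If both endpoints are finite, then $\phi''$ vanishes at them and $\phi'''(y_1)\ge0\ge\phi'''(y_2)$. Differentiating (7) and using (13), we get
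$$p_0(y_1)\le\phi'(y_1)<\phi'(y_2)\le p_0(y_2).$$
This is impossible because $p_0$ decreases.

If $y_2=+\infty$, then $\phi'$ has a limit $\ell>0$ at $+\infty$, and $\phi'<\ell$ on the interval. If $y_1=-\infty$, then $\phi'$ has a limit $\ell<\gamma$ at $-\infty$, and $\phi'>\ell$ on the interval. In either case Lemma 3 gives $q>0$ and $D(\phi')<0$ on the interval. Then (7) gives $\phi''<0$, a contradiction. ∎

### B.3 Verification

**Proposition 2.** *Let $s\ge0$, and let $\phi$ be a concave regular solution. Then $V=v$. The feedback $c=k\,m(y)$ has a unique positive global state process and defines the unique optimal control.*

*Proof.* *The closed loop equation.* The function $m$ is positive and locally Lipschitz. On $(-\infty,0]$, concavity gives $Q\ge1-\gamma+\phi'(0)>0$. Also $q\phi\ge q\psi-|q|L$, and $\gamma y-\psi$ is bounded there. By (10), $m$ is bounded on $(-\infty,0]$.

The drift $\mu$ in (12) is therefore locally Lipschitz, at most $\nu$, and bounded on every half-line $(-\infty,Y]$. The noise is additive, so on a bounded time interval each path is bounded above, and then also below. Thus (12) has a unique global strong solution $y^*$. The unique positive solution of the closed loop system is
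$$k_t^*=k_0K_te^{-\int_0^tm(y_r^*)dr},\qquad h^*=k^*e^{-y^*},$$
and $c^*=k^*m(y^*)$ is admissible.

For any admissible $c$, let $\tau_n=n\wedge\inf\{t:|N_t|\ge n\}$. Then $\tau_n\uparrow\infty$, and (11) gives
$$v(k_0,h_0)=\mathbb E\int_0^{\tau_n}\big(e^{-\theta t}u+\Delta\big)dt+\mathbb EN_{\tau_n}. \tag{19}$$
We shall prove that
$$J(c)+\mathbb E\int_0^\infty\Delta_t\,dt\le v(k_0,h_0)\le J(c^*)\qquad\text{whenever }J(c)>-\infty. \tag{20}$$

*The case $q>0$.* Here $N\ge0$, so (19) and monotone convergence give the first inequality.

Under $c^*$, the process $N/N_0$ is at most the stochastic exponential of $\int q\zeta(\phi')\cdot dW$, whose integrand is bounded. The stochastic integral in (11) is then a martingale, so $v(k_0,h_0)\le J(c^*)+\mathbb EN_t$. From $\phi\le\bar py+L$, (3) and (4),
$$\mathbb EN_t\le Ce^{-\theta t}\,\mathbb E\big[(K_t^{1-\gamma+\bar p}H_t^{-\bar p})^q\big]=Ce^{-D(\bar p)t}\longrightarrow0 .$$
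This proves the second inequality.

*The case $q<0$.* Under $c^*$ we have $\Delta=0$ and $N\le0$, so (19) gives the second inequality.

For the first, we claim that $|v|\le C(1+\Psi^q)$. We have $\phi\ge\xi-L\ge\gamma\min\{y,0\}-L$. For $y\le0$ the claim follows from $\psi\le\gamma y$. For $y\ge0$ we get $|v|\le Ck^{(1-\gamma)q}$. This is a constant if $\gamma=1$. If $\gamma<1$, it is at most $C\Psi^q$ by (14) with $p=0$.

If $J(c)>-\infty$, Lemma 2 and dominated convergence now give
$$\mathbb E|N_{\tau_n}|\le C\,\mathbb Ee^{-\theta\tau_n}+C\,\mathbb E\int_{\tau_n}^\infty e^{-\theta t}|u|\,dt\longrightarrow0 .$$
Letting $n\to\infty$ in (19) completes the proof of (20).

By (20), $V=v$ and $c^*$ is optimal. Any optimal control has $\Delta=0$ almost everywhere. Its state therefore solves the closed loop system, and the control equals $c^*$. ∎

### B.4 Proof of Theorem 1 (ii) and (iii)

*The case $s>0$.* Propositions 1 and 2 apply. Fix $y_0$ and let $c$ be optimal at $(1,e^{-y_0})$. This control is admissible at every $(1,e^{-y})$. By (3), $J(1,e^{-y};c)=e^{q\chi(y)}/q$, where $\chi$ is as in Lemma 1 with
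$$a=q,\qquad X_t=\rho\int_0^t\frac{c_r}{H_r}dr,\qquad d\lambda=e^{-\theta t}c_t^qH_t^{-\gamma q}\,dt\,d\mathbb P .$$
The map $x\mapsto e^{qx}/q$ is increasing, so $\chi\le\phi$, with equality at $y_0$. Thus $\phi'(y_0)=\chi'(y_0)$ and $\phi''(y_0)\ge\chi''(y_0)$. Lemma 1 and concavity give the bounds on $\phi''$ in (8).

*The case $s=0$.* Replace $\beta_2$ by $\beta_2+(1/j,0)$, and let $j\to\infty$. The corresponding polynomials $D_j$ converge to $D$ uniformly on $[0,\gamma]$. The inequalities $\theta>\theta_*$, (16) and (17) are strict and $\phi_\pm''$ is bounded, so the same barriers serve for all large $j$.

Let $\phi_j$ be the solutions obtained in the previous case. Their second derivatives are uniformly bounded. A subsequence therefore converges in $C^1_{\rm loc}$ to a concave $\phi$ with Lipschitz derivative. The bounds on $\phi''$ in (8) pass to the limit in integrated form.

By (7), $\sigma w_j\to D(\phi')$ locally uniformly. Now $Q(y,\phi_j')=e^{\gamma y-\phi_j}w_j^{-\sigma/q}$ stays locally bounded away from zero. Indeed, $w_j$ is bounded above if $q>0$, and has a positive limit if $q<0$. Hence $\phi$ is a regular solution, and Proposition 2 applies.

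*Strict bounds on $\phi'$.* We have $|\phi''|\le C\phi'(\gamma-\phi')$. If $\phi'$ took the value $0$ or $\gamma$, it would be constant by Gronwall's lemma, and (7) would make $w$ constant. But $w$ would then be a positive multiple of $e^{q\gamma y/\sigma}$ or of $(1+\rho\gamma e^y)^{-q/\sigma}$, and neither is constant. This completes (8).

*Boundedness of $m$.* Let $\ell_\pm$ be the limits of the monotone function $\phi'$ at $\pm\infty$. By (7) and (8), $w$ is bounded, and
$$\ell_+=0\ \Rightarrow\ \sigma w(+\infty)=D(0),\qquad\ell_-=\gamma\ \Rightarrow\ \sigma w(-\infty)=D(\gamma). \tag{21}$$
We know that $m$ is bounded on $(-\infty,0]$. On $[0,\infty)$ use $m=w^{1/q}e^{\phi-\gamma y}$, whose second factor decreases. The first factor is bounded if $q>0$. If $q<0$, Lemma 3 gives $\ell_+=0$, so $w\to D(0)/\sigma>0$ and the first factor is again bounded. Thus $\bar R=\sup m<\infty$. ∎

### B.5 Proof of Theorem 1 (i)

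Let $\theta\le\theta_*$.

*The case $q<0$.* Choose $p\in\{0,\gamma\}$ with $D(p)\le0$. Then $\gamma-p<1$, because $D(0)=\theta>0$ when $\gamma=1$. By (14) and (3), every admissible control satisfies $\Psi(k_n,h_n)\le CK_n^{1-\gamma+p}H_n^{-p}$. Summing Lemma 2 over $\tau=0,1,2,\dots$ and using (4), we obtain
$$|J(k_0,h_0;c)|\ge\kappa C^q\sum_{n\ge0}e^{-D(p)n}=\infty .$$

*The case $q>0$.* The value is nonincreasing in the discount rate. It suffices to show that the value for a rate $\theta'>\theta_*$ tends to infinity as $\theta'\downarrow\theta_*$. Let $\phi$, $w$ and $D$ refer to $\theta'$. Then $D\le\theta'-\theta_*$ on $[0,\gamma]$, and integrating (7) gives
$$\sigma\int_0^1w\,dy\le\theta'-\theta_*+\tfrac12qs^2\big(\phi'(0)-\phi'(1)\big). \tag{22}$$

If $s>0$, then $D(\ell_\pm)\ge0$. Otherwise (7) would keep $\phi''$ below a negative constant on a half-line, although $\phi'$ is bounded. So $\phi'$ takes its values in the interval $\{p\in[0,\gamma]:\Lambda(p)\le\theta'\}$. This interval shrinks to a point, because $\Lambda$ is strictly convex. The right side of (22) therefore tends to zero, as it also does when $s=0$.

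On $[0,1]$ we have $Q\le1+\rho e$ and $\gamma y-\phi(y)\ge-\phi(0)$. Hence $w\ge\big(e^{-\phi(0)}/(1+\rho e)\big)^{q/\sigma}$ there, and (22) forces $\phi(0)\to+\infty$. Since $|\phi'|\le\gamma$, we get $\phi(y)\to+\infty$ for every $y$. ∎

### B.6 Proof of Theorem 2 and Corollary 2

The process $y^*=\log z^*$ solves (12). Under the hypotheses of Theorem 2, $D(0)\ne0$. Condition (9) is equivalent to $D(0)>0$ and $\nu>m_0$.

*Limits of the drift.* If $\ell_-=\gamma$, then $Q\to1$ at $-\infty$, and (21) gives $m\to D(\gamma)/\sigma\ge0$. If $\ell_-<\gamma$, Lemma 3 gives $D(\gamma)<0$ and $m\to0$. In both cases $m(-\infty)=m_0$.

At $+\infty$ we use
$$(1+\rho e^y)m=\frac{w}{\phi'+(1-\gamma)/(1+\rho e^y)} .$$
If $D(0)>0$, Lemma 3 forces $\ell_+=0$, and this quotient tends to infinity by (21). If $D(0)<0$, then (21) forces $\ell_+>0$, and the quotient tends to zero by Lemma 3. Therefore
$$\mu(-\infty)=\nu-m_0,\qquad\mu(+\infty)=\begin{cases}-\infty&\text{if }D(0)>0,\\ \nu&\text{if }D(0)<0.\end{cases} \tag{23}$$

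*The case $s>0$.* Put $U(y)=2s^{-2}\int_0^y\mu$. We use two standard facts about the non-exploding diffusion (12); see [11, Chapter 23] and [12, Proposition 5.5.22].

- It has an invariant probability if and only if $\int_{\mathbb R}e^U<\infty$. That probability is then unique, has density proportional to $e^U$, and is the total variation limit from every starting point.
- If $\int_{-\infty}^0e^{-U}<\infty=\int_0^\infty e^{-U}$, then $y_t^*\to-\infty$ almost surely.

Under (9), the limits (23) give $\int e^U<\infty$. This proves (i). If (9) fails, one of the following cases occurs, and in each $\int e^U=\infty$.

1. If $\nu\le0$, then $\mu<0$, so $U\ge0$ on $(-\infty,0]$.
2. If $\nu>0$ and $D(0)<0$, then $U(+\infty)=+\infty$.
3. If $\nu<m_0$, then $U(-\infty)=+\infty$.
4. If $\nu=m_0>0$, then $\ell_-=\gamma$, and $Q\to1$ and $w\to m_0$ at $-\infty$. So $\gamma y-\phi=\log Q+\frac\sigma q\log w$ has a finite limit, and $\gamma-\phi'$ is integrable at $-\infty$. By (7) and (8), $|w-m_0|+|Q-1|\le C(\gamma-\phi'+e^y)$ there. Hence $\mu$ is integrable at $-\infty$, and $U(-\infty)$ is finite.

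Under the hypotheses of (iii), the second fact and (23) give $y_t^*\to-\infty$. Then (12) and $W_t/t\to0$ give $y^*_t/t\to\nu-m_0$.

*The case $s=0$.* Now $\dot y^*=\mu(y^*)$ and $D(p)=D(0)-q\nu p$. If $\mu<0$ everywhere, every path decreases to $-\infty$ and there is no invariant probability. This happens when $D(0)<0$: then $q>0$, and $D(\bar p)>0$ forces $\nu<0$.

Let $D(0)>0$. Along $\phi$ we have $F_p=-\nu+(1+\rho e^y)w/Q=-\mu$. Differentiating $F(y,\phi,\phi')=0$ and using (13) and (8), we find
$$\big|w\,(1-\gamma+\phi')(1-1/Q)\big|\le C|\mu| .$$
This holds almost everywhere, and hence everywhere by continuity. At a zero of $\mu$ we therefore have $Q=1$, so that
$$(1+\rho e^y)\phi'=\gamma,\qquad(1+\rho e^y)m=\nu,\qquad\sigma m=D(0)-q\nu\phi' .$$
These equations give $\nu\phi'=\gamma m$, then $m=\bar m$ and $e^y=\bar z$. Thus $\mu$ has at most one zero, and it has none unless $\nu>\bar m$.

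The inequality $\nu>\bar m$ is the same as $\sigma\nu>D(\gamma)$, and it implies $\nu>0$. It is therefore equivalent to $\nu>m_0$. If it holds, (23) shows that $\mu$ is positive below $\log\bar z$ and negative above, which proves (ii). If it fails, then $\mu<0$ everywhere. In that case there is no invariant probability, and (iii) follows from (23). ∎

*Proof of Corollary 2.* Here $\nu=B+\rho$ and $\Lambda(p)=q[(1-\gamma)B+p\nu]$, so (5) gives the stated threshold. The closed loop system is deterministic. The inequality $g>-\rho$ is equivalent to $\theta<\Lambda(\gamma)+\sigma\nu$.

If $\nu\le0$, then $\theta>\theta_*=\Lambda(\gamma)$, so $g\le-\rho$. Also $\mu<0$, so $z^*$ decreases to zero. If $\nu>0$, then $\theta>\theta_*=\Lambda(0)$, and the case $s=0$ above applies. The limits follow from $B-\bar m=g$ and $\bar m\bar z=1+g/\rho$. ∎

## Appendix C: Two Examples

**The stochastic model.** In our notation, Assumption 2.1 of [1] requires
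$$\theta>(\sigma-1)\Big[\tfrac12|\beta_1|^2(1-\gamma)+\gamma\big(\rho+\tfrac12(|\beta_2|^2-|\beta_1|^2)\big)^-+\max\Big\{2,\frac1{\gamma(\sigma-1)}\Big\}(\sigma-1)\big(|\beta_1|^2+\gamma^2|\beta_2|^2\big)\Big].$$
Take $\sigma=3$, $\gamma=1/2$, $\rho=0.2$, $B=0.05$, $\beta_1=(0.2,0)$ and $\beta_2=(0,0.1)$. The condition reads $\theta>0.36$.

For these values $\Lambda(0)=-0.01$, $\Lambda(\gamma)=-0.18$ and $\nu=0.235$. Theorem 1 gives a unique optimal feedback for every $\theta>0$, with no cap. By Theorem 2, the capital-habit ratio has a stationary distribution exactly when $\theta<0.525$.

**The deterministic model.** The parameter set stated in [5] allows depreciation to exceed productivity, that is, $B<0$. The finiteness proof there uses the control $c\equiv Bk_0$, and so tacitly takes $B>0$. Some restriction is needed. For $\sigma=2$, $\gamma=\rho=1/2$ and $B=-0.1$, Theorem 1 gives $V\equiv-\infty$ when $\theta\le0.05$, and a unique optimal plan when $\theta>0.05$.
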